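\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}
\newcommand{\es}{\varnothing}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\LSent}{\mathcal{SL}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\bSig}{\boldsymbol{\Sigma}^1_2}

\begin{document}

\title{Prioritised Default Logic as Argumentation with Infinitely Many Defaults:\\ A Dichotomy for Priority Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dung's argumentation semantics for Reiter's default logic covers first order theories with infinitely many defaults. We determine for which priority orders Brewka's prioritised default logic (PDL) has an argumentation semantics in this generality, taking linearisations to be well-orders and applying defaults transfinitely. For a countable priority order with no infinite ascending chain, all theories with that order are represented by countable frameworks under the stable semantics iff no up-set of the order has both infinitely many minimal and infinitely many non-minimal elements. For every other such order, some theory is represented by no countable framework under any of Dung's four semantics, even with auxiliary arguments. This failure already occurs for finitely many Horn facts and the two open defaults ``birds fly'' and ``penguins do not fly''. Sceptical inference from such theories is $\Pi^1_2$-complete, whereas without the priority it is $\Pi^1_1$. Every countable theory is, however, represented by a countable framework under the semi-stable semantics. We also give a theory for which no ASPIC$^+$ argument preference yields the right stable extensions, whether or not defaults are applied transfinitely.
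\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A central claim of \textit{abstract argumentation} \cite{Dung} is that nonmonotonic inference is the acceptance of arguments in the face of counterarguments. Dung supported it by proving that the extensions of any theory of Reiter's default logic (DL) \cite{Reiter} are the conclusion sets of the stable extensions of an argumentation framework. His arguments are finite objects, so a countable language gives a countable framework. The set of defaults may be infinite. This matters because an open default such as ``birds fly'' stands for all of its ground instances, and one constant and one function symbol produce infinitely many of these.

Brewka's \textit{prioritised default logic} (PDL) \cite{Brewka} adds a partial order on the defaults. An extension is built by linearising this order and repeatedly applying the best active default. Young, Modgil and Rodrigues \cite{AAMAS,YMR} proposed an argumentation semantics for PDL in the \textit{ASPIC$^+$ framework} \cite{MP}, first for total and then for partial priorities. Their main observation is that the argument preference has to reflect the order in which defaults become applicable. They assume that there are finitely many defaults, all closed.

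This paper asks whether Dung's theorem has a counterpart for PDL without that assumption. For infinitely many defaults we use the usual construction by well-orders \cite{MT}, in which defaults are applied transfinitely until none is active. There are reasons to expect a positive answer. The empty priority gives normal DL, and a total priority gives a single extension. For finite propositional theories PDL has the same complexity as DL \cite{Rintanen}, and other treatments of priority can be compiled into DL \cite{DS}.

The answer depends on the priority order, and we determine exactly how. Our results, all for countable languages and priorities with no infinite ascending chain, are as follows.
\begin{enumerate}
\item Take the open defaults ``birds fly'' and ``penguins do not fly'', and give the second priority. There is a finite set of Horn facts for which no countable framework has the right conclusion sets under the grounded, complete, preferred or stable semantics. Nor does any countable DL theory have the right extensions. Nothing is assumed about how the framework or the DL theory is obtained (Theorem \ref{thm:nonrep}).
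\item Sceptical inference from these two defaults and finitely many Horn facts is $\Pi^1_2$-complete. One priority therefore raises first order DL by a whole level of the analytical hierarchy (Theorem \ref{thm:complexity}).
\item A priority order guarantees a countable representation under one of Dung's semantics iff none of its up-sets has both infinitely many minimal and infinitely many non-minimal elements. The stable semantics then suffices, with auxiliary arguments. This \textit{dichotomy theorem} is our main result (Theorem \ref{thm:dichotomy}).
\item For all priority orders, a representation exists with $\aleph_1$ arguments under the stable semantics, and with countably many under the semi-stable semantics. The latter has, in a precise sense, the same expressive power as PDL (Section \ref{sec:all}).
\end{enumerate}
These results concern the construction by well-orders. For the ASPIC$^+$ instantiation of \cite{YMR} we also prove an impossibility theorem that holds equally if the construction is stopped after $\omega$ steps (Theorem \ref{thm:pref}).

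Section \ref{sec:background} fixes the definitions. Section \ref{sec:penguin} analyses the two penguin defaults. Section \ref{sec:orders} proves the dichotomy theorem; its key step is a method for shortening a transfinite run without changing its result (Section \ref{sec:short}). Section \ref{sec:all} gives the representations that work for every order. Related and future work are discussed in Section \ref{sec:conclusions}.

\section{Background}\label{sec:background}

\subsection{Notation and Facts Used in this Paper}

Languages are first order and countable. We write $\LSent$ for the set of sentences, $Th$ for deductive closure and $-$ for set difference. Subsets of a countable set are identified with points of $2^\nat$. The empty sequence is $\varepsilon$, the length of $s$ is $|s|$, and $sk$ is $s$ followed by $k$. Arithmetic on ordinals is ordinal arithmetic. An \textit{up-set} of a partial order is an upward closed subset.

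A set is \textit{analytic} iff it is a projection of a Borel set, and $\bSig$ iff it is a projection of the complement of an analytic set. The effective versions are $\Sigma^1_1$ and $\Sigma^1_2$, with complements $\Pi^1_1$ and $\Pi^1_2$. A \textit{tree} $U$ is a nonempty set of triples $(\sigma,\tau,s)\in 2^n\times 2^n\times\nat^n$, $n\in\nat$, that is closed under initial segments. For $X,Y\in2^\nat$ put
\begin{align*}
U(X,Y)&:=\set{s\mid (X\res|s|,\,Y\res|s|,\,s)\in U},\\
\fam(U)&:=\set{X\mid U(X,Y)\text{ has no infinite branch for some }Y}.
\end{align*}
We use the following standard facts \cite{Kechris,Moschovakis}.
\begin{description}
\item[(D1)] The analytic sets and the $\bSig$ sets are closed under Borel images and preimages. An uncountable analytic set has cardinality $2^{\aleph_0}$. Some $\Sigma^1_1$ set is not Borel, and some $\Sigma^1_2$ set is not analytic.
\item[(D2)] The $\bSig$ subsets of $2^\nat$ are the sets $\fam(U)$. For a $\Sigma^1_2$ set, a computable $U$ can be found effectively from its definition.
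\item[(D3)] (Boundedness) The order types of an analytic set of well-orders on subsets of $\nat$ have a countable upper bound.
\end{description}

\subsection{Argumentation Frameworks}

A \textit{framework} is a set of arguments with a binary defeat relation. A set $S$ of arguments is \textit{conflict-free} iff no member defeats a member. It \textit{defends} $a$ iff every defeater of $a$ is defeated by a member of $S$. It is \textit{admissible} iff it is conflict-free and defends its members, and \textit{complete} iff it also contains everything it defends. The \textit{grounded} extension is the least complete set. The \textit{preferred} extensions are the maximal admissible sets, and every admissible set lies in one. The \textit{range} of $S$ consists of $S$ and the arguments it defeats. A \textit{stable} extension is a conflict-free set whose range contains all arguments. We call grounded, complete, preferred and stable the \textit{Dung semantics} \cite{Dung}. A \textit{semi-stable} extension is an admissible set whose range is maximal among the ranges of admissible sets \cite{CCD}.

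\subsection{Brewka's Prioritised Default Logic}\label{sec:pdl}

A \textit{priority order} is a countable strict partial order with no infinite ascending chain, where $d>e$ means that $d$ has priority. A \textit{prioritised default theory} (PDT) $T=\ang{D,W,<}$ consists of a consistent set $W\subseteq\LSent$ of facts, a set $D$ of closed normal defaults $\frac{\psi:\phi}{\phi}$, and a priority order on $D$. In a deductively closed set $E$, the default $\frac{\psi:\phi}{\phi}$ is \textit{triggered} iff $\psi\in E$, \textit{settled} iff $\phi\in E$ or $\neg\phi\in E$, and \textit{active} iff it is triggered and not settled. We write $Cons(d)$ for the consequent $\phi$.

A \textit{process} is a sequence $(d_\xi)_{\xi<\theta}$ of defaults such that, for
\[
E_\xi:=Th\left(W\cup\set{Cons(d_\eta)\mid\eta<\xi}\right),
\]
each $d_\xi$ is active in $E_\xi$ and no default is active in $E_\theta$. The ordinals $\xi\le\theta$ are its \textit{stages} and $E_\theta$ is its \textit{result}. By compactness $E_\mu=\bigcup_{\xi<\mu}E_\xi$ at limits $\mu$, and every $E_\xi$ is consistent. A default stays triggered once triggered, and stays settled once settled. In particular no default is applied twice, so $\theta$ is countable.

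A \textit{linearisation} of $<$ is a well-order $\lhd$ of $D$ such that $d>e$ implies $d\lhd e$. Its \textit{run} is the process that always applies the $\lhd$-first active default, and $\lhd$ \textit{generates} the result of its run. The set $Ext(T)$ of \textit{extensions} consists of the sets generated by linearisations. A sentence is inferred \textit{credulously} iff it lies in some extension, and \textit{sceptically} iff it lies in all.

For finite $D$ this is Brewka's definition. For infinite $D$ the run is the construction of Marek and Truszczy\'nski \cite{MT}, and partial priorities are also resolved into well-orders in \cite{BE}. As in \cite{Reiter}, an open default stands for its ground instances, which inherit its priority.

\begin{eg}\label{eg:penguin}
Let the only function symbols be zero and successor, so that the closed terms are the numerals $u$. A \textit{penguin theory} is a PDT whose defaults are
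\[
b_u:=\frac{B(u):F(u)}{F(u)}\qquad\text{and}\qquad p_u:=\frac{P(u):\neg F(u)}{\neg F(u)},
\]
with $b_u<p_{u'}$ for all $u,u'$ and no other priorities. Suppose the facts say that $0$ is a bird and that every successor is a penguin. The first $\omega$ steps of every run are spent on penguins. Stopping there would lose $F(0)$, although nothing conflicts with it. This is why runs are continued transfinitely.
\end{eg}

\begin{lem}\label{lem:extend}
Every linearisation $\lhd$ of a subset $D'$ of a priority order $D$ extends to a linearisation of $D$.
\end{lem}
\begin{proof}
The union of $\lhd$ and $>$ is well-founded. Indeed, an infinite descent would have infinitely many $\lhd$-steps. A block of $>$-steps between two of them joins two elements of $D'$, so it can be replaced by one $\lhd$-step, and we would obtain an infinite descent in $\lhd$. Every well-founded relation extends to a well-order.
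\end{proof}

\begin{lem}\label{lem:upper}
The relation $E\in Ext(T)$ is $\Sigma^1_2$ in $E$ and $T$.
\end{lem}
\begin{proof}
It says that there are a well-order of $D$ (the linearisation) and a well-order of a subset of $D$ (the order of application) satisfying arithmetical conditions. Being a well-order is $\Pi^1_1$.
\end{proof}

\subsection{Representing a Theory by a Framework}\label{sec:represent}

We allow any framework, in which some arguments are labelled with a conclusion. Conclusions may belong to a larger countable language. For a set $S$ of arguments, let $Out(S)$ be the set of sentences of the original language that follow from the conclusions of members of $S$. The framework \textit{represents} $T$ under a semantics iff
\[
Ext(T)=\set{Out(S)\mid S\text{ is an extension under that semantics}}.
\]
Every instantiation in which arguments are finite derivations in a countable language gives a countable framework, whatever its attacks and preferences. Put $Part(T):=\set{\Gamma\mid\Gamma\subseteq E\text{ for some }E\in Ext(T)}$.

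\begin{lem}\label{lem:analytic}
If a countable framework represents $T$ under a Dung semantics, then $Part(T)$ is analytic. The same holds if $Ext(T)$ consists of the restrictions to $\LSent$ of the extensions of a DL theory, normal or not, in a countable language.
\end{lem}
\begin{proof}
The map $Out$ is Borel and monotone. The admissible, complete and stable sets form Borel families, and there is one grounded extension. So ``$\Gamma\subseteq Out(S)$ for some $S$ of the given kind'' is analytic in these four cases. By monotonicity, preferred extensions give the same condition as admissible sets. The extensions of a DL theory form a Borel family, because Reiter's characterisation by an iteration of length $\omega$ \cite[Theorem 2.1]{Reiter} is arithmetical in the extension and the theory.
\end{proof}

To build frameworks we use a familiar guess-and-check construction. A \textit{circuit} is a well-founded network of Boolean inputs and of negation, conjunction and disjunction gates of arbitrary fan-in. One gate is designated to \textit{accept}, and some nodes are labelled with sentences.

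\begin{lem}\label{lem:circuit}
Let $\kappa$ be an infinite cardinal. For each circuit with at most $\kappa$ nodes there is a framework with at most $\kappa$ arguments whose stable extensions correspond to the accepted assignments, their conclusions being the labels of the true nodes.
\end{lem}
\begin{proof}
Rewrite the circuit with NOR gates. Each node becomes an argument. Each input gets a partner, and the two defeat each other. Each gate is defeated by the nodes that feed it. Add one self-defeating argument, which is also defeated by the accepting gate. A set is stable iff it contains exactly the arguments that it does not defeat. It therefore chooses an assignment, evaluates the gates correctly by well-founded induction, and contains the accepting gate. Conversely, each accepted assignment gives such a set.
\end{proof}

\section{From the Penguin Defaults to the Analytical Hierarchy}\label{sec:penguin}

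The following example shows the mechanism. A penguin default that is never applied can still constrain the order in which bird defaults are applied.

\begin{eg}
Let $R$ be an irreflexive relation on $\nat$. Take the facts $B(u)$ for all $u$, and $F(v)\to P(u)$ whenever $uRv$. If $uRv$ and $b_v$ is applied while $b_u$ is unsettled, then $p_u$ becomes active and overrides $b_u$. So the set in which everything flies is an extension iff $R$ extends to a well-order, that is, iff $R$ is well-founded. Without the priority it is an extension for every $R$.
\end{eg}

\subsection{Moves and Guards}\label{sec:guards}

Fix a tree $U$. The set $V$ of \textit{moves} consists of symbols $x_{n,i}$ and $y_{n,i}$ for $n\in\nat$ and $i\in\set{0,1}$, a symbol $t_s$ for each finite sequence $s$ of natural numbers, and a symbol $w$. The moves $x_{n,0}$ and $x_{n,1}$ form an \textit{opposite pair}. For binary sequences of equal length put $[\sigma,\tau]:=\set{x_{n,\sigma(n)},\,y_{n,\tau(n)}\mid n<|\sigma|}$.

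A \textit{guard} $g$ is given by a pair $(A_g,C_g)$ of nonempty sets of moves. A set $S\subseteq V$ \textit{violates} $g$ iff $A_g\subseteq S$ and $C_g\cap S=\es$. It is \textit{safe} iff it violates no guard. The set $G$ of guards consists of:
\begin{description}
\item[(G1)] $(\set{t_s},\set{x_{n,0},x_{n,1}})$ and $(\set{t_s},\set{y_{n,0},y_{n,1}})$, for all $s$ and $n$;
\item[(G2)] $(\set{t_s}\cup[\sigma,\tau],\set{t_{sk}})$, for all $(\sigma,\tau,sk)\in U$;
\item[(G3)] $(\set{w},\set{t_\varepsilon})$.
\end{description}
Add one more symbol $z$ and identify $V\cup G\cup\set z$ with the numerals, computably if $U$ is computable. The set $W_U$ consists of these ground Horn clauses:
\begin{description}
\item[(W1)] $B(v)$, for $v\in V$;
\item[(W2)] $\bigwedge_{v\in A_g}F(v)\to P(g)$ and $F(v')\to F(g)$, for $g\in G$ and $v'\in C_g$;
\item[(W3)] $F(t_\varepsilon)\wedge F(w)\to B(z)$;
\item[(W4)] $F(z)\to F(u)$, for every numeral $u$ not of the form $x_{n,i}$;
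\item[(W5)] $\neg(F(z)\wedge F(x_{n,0})\wedge F(x_{n,1}))$, for $n\in\nat$.
\end{description}
The set $W_U^*$, which is needed only for Corollary \ref{cor:zfc}, also contains:
\begin{description}
\item[(W6)] $F(g)\vee F(g')$, for distinct $g,g'\in G$.
\end{description}
In this subsection $W$ is either $W_U$ or $W_U^*$, and we study the penguin theory with facts $W$. The defaults $b_g$, $p_v$ and $p_z$, for $g\in G$ and $v\in V$, are never triggered, as their prerequisites occur in no fact. To \textit{play} a move $v$ is to apply $b_v$. For $S\subseteq V$ and $X\in2^\nat$ put
\begin{align*}
E(S)&:=Th(W\cup\set{F(v)\mid v\in S}),\\
\Gamma_X&:=\set{F(z)}\cup\set{F(x_{n,X(n)})\mid n\in\nat},\qquad E_X:=Th(W\cup\Gamma_X).
\end{align*}
By (W4) and (W5), every default is settled in $E_X$.

\begin{lem}\label{lem:active}
The defaults active in $E(S)$ are the $b_v$ with $v\in V-S$, the $p_g$ such that $S$ violates $g$, and, if $t_\varepsilon,w\in S$ and $S$ contains no opposite pair, $b_z$.
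\end{lem}
\begin{proof}
Let $M(S)$ make $F$ true exactly on $S\cup G$, and make $B$ and $P$ true only where (W1)--(W3) require. It is a model of $E(S)$. So every $b_v$ is triggered, $p_g$ is triggered iff $A_g\subseteq S$, and $b_z$ is triggered iff $t_\varepsilon,w\in S$.

The models $M(S)$ and $M(V)$ show that $b_v$ is unsettled for $v\notin S$. If $C_g$ meets $S$ then $p_g$ is settled by (W2). Otherwise $M(S)$ remains a model when $F(g)$ alone is made false, so $p_g$ is unsettled. If $S$ contains an opposite pair then $b_z$ is settled by (W5). Otherwise we get a model by making all atoms true except the $F(x_{n,i})$ with $x_{n,i}\notin S$. Together with $M(S)$, it shows that $b_z$ is unsettled.
\end{proof}

Call a process \textit{disciplined} iff it never plays a move while some $p_g$ is active. Every run of a penguin theory is disciplined.

\begin{lem}\label{lem:sound}
The result of a disciplined process either is $E_X$ for some $X\in\fam(U)$, or contains $\neg F(z)$. If $W=W^*_U$, there are only countably many results of the second kind.
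\end{lem}
\begin{proof}
If all steps are moves, the result is $E(V)$ by Lemma \ref{lem:active}, and it contains $\neg F(z)$ by (W5). Otherwise let $S$ be the set of moves played before the first step that is not a move.

Case 1: that step applies $p_g$. We obtain $\neg F(z)$ by (W4), and $\neg F(v)$ for $v\in C_g$ by (W2). If (W6) is present then all other $p_{g'}$ are settled, so only moves in $V-C_g$ can follow. The structure $M(V-C_g)$ with $F(g)$ made false is then a model at every stage. So none of these moves is refuted, and the result is $Th(E(V-C_g)\cup\set{\neg F(g)})$, which depends only on $g$.

Case 2: that step applies $b_z$. Then $t_\varepsilon,w\in S$ and $S$ contains no opposite pair. For $v\in S$ let $S_{<v}$ be the set of moves played before $v$, and let $S_{\le v}:=S_{<v}\cup\set v$. By discipline and Lemma \ref{lem:active}, each $S_{<v}$ is safe. Hence $t_\varepsilon$ is played before $w$, by (G3). Also $S_{\le v}$ is safe whenever $v$ is played before $w$, since it is $S_{<v'}$ for the next move $v'$.

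Let $t$ be the first move of the form $t_s$ to be played. By (G1) applied to $S_{\le t}$, there are $X$ and $Y$ such that all $x_{n,X(n)}$ and $y_{n,Y(n)}$ are played before $t$. Suppose $t_s$ is played before $w$ and $sk\in U(X,Y)$. By (G2) applied to $S_{\le t_s}$, the move $t_{sk}$ is played before $t_s$. An infinite branch of $U(X,Y)$ would thus give an infinite descending sequence of stages, starting from that of $t_\varepsilon$. So $X\in\fam(U)$. As $S$ has no opposite pair, its moves of the form $x_{n,i}$ are exactly the $x_{n,X(n)}$. By (W4), applying $b_z$ yields $E_X$, where the process ends.
\end{proof}

\begin{lem}\label{lem:complete}
Let $X\in\fam(U)$. There is a well-order of $V$ such that $E_X$ is the result of the run of every well-order of the defaults that lists the $b_v$ in this order and puts $b_z$ ahead of them.
\end{lem}
\begin{proof}
Choose $Y$ such that $U(X,Y)$ has no infinite branch. List first all $x_{n,X(n)}$ and $y_{n,Y(n)}$. Next list the $t_s$ with $s\in U(X,Y)$, in a well-order that puts children before parents. Then list $w$. Every initial segment of this list is safe. This is clear for (G1) and (G3). For (G2), if $[\sigma,\tau]$ is listed and $(\sigma,\tau,sk)\in U$, then $sk\in U(X,Y)$, so $t_{sk}$ precedes $t_s$. Put the other moves after $w$. By Lemma \ref{lem:active}, the run plays the list up to and including $w$ without any $p_g$ becoming active, and then applies $b_z$.
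\end{proof}

\subsection{Finitely Many Facts Suffice}

The next lemma is a Horn form of Kleene's method of finite axiomatisation with new predicates \cite{Kleene}. We use the fact that every recursively enumerable (r.e.) relation on $\nat$ is, effectively in its index, the interpretation of a predicate in the least Herbrand model of a finite set of definite clauses over zero and successor \cite{Lloyd}.

\begin{lem}\label{lem:finite}
From an r.e.\ set $H$ of ground Horn clauses in $B,P,F$ one can compute a finite set $H'$ of universal Horn clauses, with new predicates but no new function symbols, such that $H'\models H$ and every Herbrand model of $H$ expands to a model of $H'$. If $H$ also has an r.e.\ set of clauses $F(u)\vee F(u')$, one further non-Horn clause suffices.
\end{lem}
\begin{proof}
Code finite lists of atoms by numbers, and let $R$ range over $B,P,F$. Take definite clauses, in new predicates, for the following r.e.\ relations. $Nil(l)$ says that $l$ is empty. $Add_R(l,u,l')$ says that $l$ is $R(u)$ followed by $l'$. $Head_R(l,u)$ says that $H$ has the clause with body $l$ and head $R(u)$. $Neg(l)$ says that $H$ has the clause with body $l$ and no head. Add the universal closures of
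\begin{align*}
&Nil(l)\to All(l), && Add_R(l,u,l')\wedge R(u)\wedge All(l')\to All(l),\\
&\neg(Neg(l)\wedge All(l)), && Head_R(l,u)\wedge All(l)\to R(u).
\end{align*}
These clauses entail $H$. Given a Herbrand model of $H$, interpret the auxiliary definite clauses by their least model, and let $All(l)$ hold iff all atoms of $l$ are true. This gives a model of $H'$. For the last claim, define the set of pairs by a predicate $Or$ and add $Or(u,u')\to F(u)\vee F(u')$.
\end{proof}

It follows that $H$ and $H'$, together with any set of ground $F$-literals, entail the same ground literals in $B,P,F$. So their penguin theories have the same processes and the same runs. For computable $U$, the lemmas of Section \ref{sec:guards} therefore hold with $W$ replaced by its finite version.

\subsection{The Non-Representation Theorem}

\begin{thm}\label{thm:coding}
(The Coding Theorem) For every $\bSig$ set $\fam\subseteq2^\nat$ there is a penguin theory with Horn facts whose extensions containing $F(z)$ are exactly the $E_X$ with $X\in\fam$, and whose other extensions contain $\neg F(z)$. Dropping the Horn requirement, we can arrange that there are only countably many other extensions. If $\fam$ is $\Sigma^1_2$, then in both versions the facts can be taken to be finitely many universal clauses, computed from a definition of $\fam$.
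\end{thm}
\begin{proof}
Write $\fam=\fam(U)$ by (D2), and apply Lemmas \ref{lem:sound}, \ref{lem:complete} and \ref{lem:finite}.
\end{proof}

For such a theory $T$, (W5) gives
\begin{equation}\label{eq:reduction}
X\in\fam\iff\Gamma_X\in Part(T).
\end{equation}

\begin{thm}\label{thm:nonrep}
(The Non-Representation Theorem) There is a penguin theory $T$ with finitely many Horn facts that is not represented by any countable framework under any Dung semantics. Nor is $Ext(T)$ the set of restrictions to $\LSent$ of the extensions of any DL theory in a countable language.
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:coding} to a $\Sigma^1_2$ set that is not analytic. The map $X\mapsto\Gamma_X$ is continuous, so $Part(T)$ is not analytic by Equation \ref{eq:reduction}. Now apply Lemma \ref{lem:analytic}.
\end{proof}

\begin{thm}\label{thm:complexity}
(The Complexity Theorem) For PDTs given by finitely many facts and finitely many open defaults, credulous inference is $\Sigma^1_2$-complete and sceptical inference is $\Pi^1_2$-complete. Hardness holds for penguin theories with Horn facts, with a ground literal as the query.
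\end{thm}
\begin{proof}
Lemma \ref{lem:upper} gives the upper bounds. Let $Z\subseteq\nat$ be $\Sigma^1_2$. Given $k$, apply Theorem \ref{thm:coding} to $\set{X\mid k\in Z}$, which is $2^\nat$ or $\es$. The resulting theory is computed from $k$. It infers $F(z)$ credulously iff $k\in Z$, and $\neg F(z)$ sceptically iff $k\notin Z$.
\end{proof}

For DL these problems are $\Sigma^1_1$ and $\Pi^1_1$, because being an extension is arithmetical. So no computable translation of theories and queries reduces either kind of first order PDL inference to inference in DL.

\begin{cor}\label{cor:zfc}
If ZFC is consistent, there is a penguin theory with finitely many facts for which the statement ``some countable framework represents it under the stable semantics'' is independent of ZFC.
\end{cor}
\begin{proof}
The set $\fam$ of constructible elements of $2^\nat$ is $\Sigma^1_2$ \cite{Jech}. Take the theory $T$ from the second version of Theorem \ref{thm:coding}. Under the axiom of constructibility, $Ext(T)$ consists of all the $E_X$ and countably many other sets. It is therefore Borel, so it is accepted by a countable circuit with one labelled input for each sentence, and Lemma \ref{lem:circuit} applies. After adding $\aleph_2$ Cohen reals to the constructible universe, $|\fam|=\aleph_1<2^{\aleph_0}$. Then $\fam$ is not analytic by (D1), so Equation \ref{eq:reduction} and Lemma \ref{lem:analytic} exclude a representation.
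\end{proof}

\subsection{Argument Preferences Without Transfinite Runs}\label{sec:pref}

The results above use well-orders of unbounded countable length. If one allows arbitrary total orders and stops after $\omega$ steps, despite Example \ref{eg:penguin}, the sets obtained form an analytic family. We show that the method of \cite{YMR} still cannot be extended to open defaults.

In the ASPIC$^+$ instantiation of \cite{YMR}, arguments are finite derivations from $W$ by classical inference and by the defaults, read as defeasible rules. An argument defeats another iff it concludes the contradictory of a subargument with a defeasible top rule, and is not strictly less preferred than that subargument. We allow the argument preference to be any relation at all.

Let $Ext_{\min}(T)$ be the set of results of those runs that end within $\omega$ steps and come from linearisations of type at most $\omega\cdot2$. Let $Ext_{\max}(T)$ consist of all sets reached by a well-ordered sequence of applications of active defaults, finished or not, that never applies a default while a higher one is active. Both $Ext(T)$ and the family obtained by stopping after $\omega$ steps lie between these two.

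\begin{thm}\label{thm:pref}
There is a penguin theory $T$ with finitely many Horn facts such that, for every argument preference on its ASPIC$^+$ instantiation, the family $\mathcal E:=\set{Out(S)\mid S\text{ stable}}$ fails to satisfy $Ext_{\min}(T)\subseteq\mathcal E\subseteq Ext_{\max}(T)$.
\end{thm}
\begin{proof}
Let $\mathcal G\subseteq2^\nat$ be $\Sigma^1_1$ and not Borel. By the normal form for such sets, there is a nonempty computable tree $U'$ of pairs $(\sigma,s)$ such that $X\in\mathcal G$ iff some $f\in\nat^\nat$ has $(X\res n,f\res n)\in U'$ for all $n$. Use the moves $x_{n,i}$ and $t_s$, with these guards:
\begin{enumerate}
\item[(a)] $(\set{t_s},\set{x_{n,0},x_{n,1}})$, for $n<|s|$;
\item[(b)] $(\set{t_{sk}},\set{t_s})$;
\item[(c)] $(\set{t_s,t_{s'}},\set{t_r\mid |r|=|s|+1})$, for distinct $s,s'$ of equal length;
\item[(d)] $(\set{t_s}\cup\set{x_{n,\sigma(n)}\mid n<|s|},\set{t_r\mid |r|=|s|,\,r\ne s})$, for $|\sigma|=|s|$ and $(\sigma,s)\notin U'$.
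\end{enumerate}
The facts $W$ are (W1), (W2) and all $\neg(F(x_{n,0})\wedge F(x_{n,1}))$, made finite by Lemma \ref{lem:finite}. Suppose only a set $S$ of moves has been played. Taking least Horn models, we see that $p_g$ is active iff $S$ violates $g$, and that $b_v$ is active iff neither $v$ nor an opposite of $v$ is in $S$. Let $V_X$ consist of all $t_s$ and all $x_{n,X(n)}$, and let $E'_X:=Th(W\cup\set{F(v)\mid v\in V_X})$. The set $V_X$ meets every $C_g$.

Suppose $E'_X\in Ext_{\max}(T)$. As $E'_X$ contains every $F(g)$, a sequence reaching it applies no $p_g$. So it plays exactly $V_X$, and all its initial segments are safe. Let $t_{s_n}$ be the first move played with $|s_n|=n$. By (a) and (d), $(X\res n,s_n)\in U'$. By (c), at most one $t_s$ with $|s|=n$ is played before $t_{s_{n+1}}$, so by (b) $s_n$ is the parent of $s_{n+1}$. Hence $X\in\mathcal G$.

Conversely, let $f$ witness $X\in\mathcal G$. List $t_\varepsilon$ first. In round $n\ge1$, list $x_{n-1,X(n-1)}$, then $t_{f\res n}$, and then, shorter sequences first, all unlisted $t_s$ whose length and entries are less than $n$. This lists $V_X$ in type $\omega$, and every initial segment is safe. Linearise the penguin defaults in type $\omega$. Follow them by the bird defaults in type $\omega$, respecting this list and putting each $x_{n,1-X(n)}$ after its opposite. The run shows that $E'_X\in Ext_{\min}(T)$.

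So the two inclusions would give $\mathcal G=\set{X\mid E'_X\in\mathcal E}$. Let $S_X$ be the set of arguments all of whose subarguments have conclusions in $E'_X$. Suppose $S$ is stable and $Out(S)=E'_X$. A defeater of a subargument defeats the whole argument, so $S$ is closed under subarguments and $S\subseteq S_X$. As $E'_X$ is consistent, $S$ defeats no member of $S_X$, so $S_X\subseteq S$. Thus $E'_X\in\mathcal E$ iff $S_X$ is stable and $Out(S_X)=E'_X$. There are countably many arguments, so this is a Borel condition on $X$, contrary to the choice of $\mathcal G$.
\end{proof}

\subsection{Summary}

One priority between two open defaults lets PDL test well-foundedness. In countable frameworks, the Dung semantics cannot select conclusion sets by such a test. Even runs of length $\omega$ can hide an infinite branch in the order of application, and no argument preference can recover it.

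\section{On the Priority Orders that Admit an Argumentation Semantics}\label{sec:orders}

Call an up-set of a priority order \textit{flat} iff it has only finitely many non-minimal elements, where minimality is taken within the up-set. Call the order \textit{tame} iff every up-set with infinitely many minimal elements is flat, and \textit{wild} otherwise.

\begin{eg}
The empty order is tame. So is every priority order with no infinite antichain, in particular every finite or total one. A less obvious tame order is the chain $c_0>c_1>\cdots$ with a new element $a_i>c_i$ for each $i$: the whole order has no minimal element, and every other up-set is flat. The order of a penguin theory is wild. So is a disjoint union of infinitely many two-element chains.
\end{eg}

\begin{eg}
Take a finite partially ordered set of defaults and replace each open one by an infinite antichain of instances. The resulting order is tame iff all the open defaults lie above exactly the same defaults. Indeed, suppose $d$ and $d'$ are open, and $c$ is below $d$ but not below $d'$. In the up-set of instances not below $d'$, those of $d'$ are minimal and those of $d$ are not. Conversely, an up-set witnessing wildness has a minimal instance of an open $d'$ and a non-minimal instance of an open $d$, which yields such a $c$.
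\end{eg}

\subsection{Wild Orders}

A wild order need not contain the order of a penguin theory. However, suitable defaults can force the missing priorities into the linearisation.

\begin{lem}\label{lem:wild}
Every wild order is isomorphic to the priority order of a PDT $T$ for which $Part(T)$ is not analytic.
\end{lem}
\begin{proof}
Let $Q$ be an up-set with infinitely many minimal and infinitely many non-minimal elements. Choose $U$ with $\fam(U)$ not analytic, and enumerate the guards of Section \ref{sec:guards} as $g_0,g_1,\dots$. We first select pairs $h_j>c_j$ and $h'_j>c'_j$ in $Q$, for $j\in\nat$.

Case 1: some $c\in Q$ has infinitely many elements above it. Choose distinct $h',h_0,h_1,\dots$ among them, and put $c_j=c'_j:=c$ and $h'_j:=h'$ for all $j$.

Case 2: otherwise, $Q$ contains infinitely many disjoint pairs $h>c$. Indeed, given finitely many, take a non-minimal $h\in Q$ that is neither among their elements nor above any of them, and any $c<h$ in $Q$. After discarding either the even-numbered or the odd-numbered pairs, infinitely many minimal elements of $Q$ are unused. Split the remaining pairs into the two required families.

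Take new propositional atoms $m$, $q_j$ and $q'_j$. In Case 1 all the $q_j$ and $q'_j$ are the same atom. The facts of $T$ are $W_U$ and the clauses $F(v)\to m$ for $v\in V$. Place the following defaults at the selected elements:
\[
h_j:\ p_{g_j},\qquad c_j:\ \frac{\top:q_j}{q_j},\qquad h'_j:\ \frac{m:\neg q'_j}{\neg q'_j},\qquad c'_j:\ \frac{q_j:q'_j}{q'_j}\ \text{ (Case 2 only)}.
\]
Place $b_z$ and the $b_v$, $v\in V$, at distinct unused minimal elements of $Q$. At all other elements place distinct defaults with unsatisfiable prerequisites. The new atoms do not affect which of $b_v$, $b_z$ and $p_g$ are active. With $\Delta:=\set{q_j,q'_j\mid j\in\nat}$, it suffices to prove
\[
X\in\fam(U)\iff\Gamma_X\cup\Delta\in Part(T).
\]

($\Rightarrow$) Linearise the elements $h_j,c_j,h'_j,c'_j$ in any way. Follow them by $b_z$, and then by the $b_v$ in the order of Lemma \ref{lem:complete}. This respects the priority, because $b_z$ and the $b_v$ are minimal in $Q$. Extend it by Lemma \ref{lem:extend}. No $h_j$ or $h'_j$ is triggered before a move is played. So the run first applies all $c_j$ and $c'_j$, which settles every $h'_j$. It then continues as in Lemma \ref{lem:complete}.

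($\Leftarrow$) Let $\lhd$ generate an extension including $\Gamma_X\cup\Delta$. Its run must apply $c'_j$ to obtain $q'_j$, and it applies $c_j$ no later. If a move had been played earlier, then $h'_j$ would be active when $c'_j$ is applied, although $h'_j\lhd c'_j$. So $c_j$ is applied before any move is played. At that stage every $b_v$ is active, by Lemma \ref{lem:active}. Hence
\[
h_j\lhd c_j\lhd b_v\qquad\text{for all $j\in\nat$ and $v\in V$.}
\]
The steps of the run that apply defaults $b_v$, $b_z$ or $p_g$ therefore form a disciplined process for $W_U$, whose result includes $\Gamma_X$. By Lemma \ref{lem:sound} and (W5), $X\in\fam(U)$.
\end{proof}

\subsection{Quiet Stages}

Fix a PDT, a linearisation $\lhd$ and its run $(d_\xi)_{\xi<\theta}$. Every initial segment $R$ of $\lhd$ is an up-set. A stage $\xi\le\theta$ is \textit{$R$-quiet} iff no member of $R$ is active in $E_\xi$. Equivalently, $\xi=\theta$ or $d_\xi\notin R$. The next lemma holds for all priority orders. Its third part is analogous to the bounds of Bhaskar and Kienzle for transfinite graph search \cite{BK}.

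\begin{lem}\label{lem:quiet}
Let $R$ be an initial segment of $\lhd$.
\begin{enumerate}
\item The supremum of a nonempty set of $R$-quiet stages is $R$-quiet.
\item Let $R$ be the union of a chain of initial segments $R_i$, let $J$ be an interval of stages with no $R$-quiet member, and let $\xi\in J$. Then for some $i$, no stage of $J$ up to and including $\xi$ is $R_i$-quiet.
\item If $D-R$ has order type $\alpha$, then the $R$-quiet stages below $\theta$ have order type at most $3^\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) A default that is active at a limit stage was triggered at an earlier stage, and has been active ever since.

(2) We use induction on $\xi$. Choose $i$ with $d_\xi\in R_i$. If $J$ has no $R_i$-quiet stage below $\xi$, we are done. Otherwise, by (1), it has a last such stage $\eta<\xi$. The induction hypothesis at $\eta$ gives some $R_j$. Take the larger of $R_i$ and $R_j$.

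(3) For $\gamma\le\alpha$ let $R_\gamma$ consist of $R$ and the next $\gamma$ defaults. We show by induction that in any interval $J$ with no $R_\gamma$-quiet stage, the $R$-quiet stages have order type at most $3^\gamma$. For $\gamma=0$ there are none. The one default in $R_{\gamma+1}-R_\gamma$ is applied at most once, so the successor case follows from $3^\gamma+1+3^\gamma\le3^{\gamma+1}$. Let $\gamma$ be a limit. By (2), the $R$-quiet stages of $J$ up to any given $\xi\in J$ have order type less than $3^\gamma$, which gives the bound. Finally take $\gamma=\alpha$ and $J=[0,\theta)$.
\end{proof}

Taking $R=\es$, a linearisation of type $\beta$ has a run of length at most $3^\beta$.

\subsection{Shortening Runs over a Tame Order}\label{sec:short}

We first split a linearisation into a front, which is a union of flat segments, and a tail of bounded length.

\begin{lem}\label{lem:split}
For every tame order $\ang{D,<}$ there is a countable ordinal $\alpha$ with the following property. Every linearisation has flat initial segments $\es=Q_0\subseteq Q_1\subseteq\cdots$ such that each $Q_{n+1}-Q_n$ is an antichain, and $D-\bigcup_nQ_n$ has order type at most $\alpha$.
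\end{lem}
\begin{proof}
Let $R$ be an up-set that is not flat. Then $D-R$ has no infinite antichain $A$. Otherwise the union of $R$ with the upward closure of $A$ would be a non-flat up-set in which all members of $A$ are minimal. So every linear order of $D-R$ that puts higher elements first is a well-order: by Ramsey's theorem, an infinite descent in it would contain an infinite antichain or an infinite $<$-ascending chain. The pairs consisting of a non-flat up-set and such an order of its complement form a Borel set. By (D3), the order types have a countable bound $\alpha_0$. Put $\alpha:=1+\alpha_0$.

Given a linearisation, let $Q$ be the union of its flat initial segments. If $Q\neq D$, then $Q$ together with the next default is not flat. So $D-Q$ has type at most $\alpha$. As $D$ is countable, $Q$ is the union of a non-decreasing sequence $(Q_n)$ of flat initial segments with $Q_0=\es$. Refine this sequence by cutting $Q_{n+1}-Q_n$ immediately after each of its finitely many elements that are non-minimal in $Q_{n+1}$. The new segments are flat, and the new differences are antichains.
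\end{proof}

The front may be arbitrarily long. We cannot simply reorder its steps, because this could activate a default that then overrides a later step, as in Section \ref{sec:penguin}. We shall instead protect each non-minimal default by finitely many cuts in the run. Tameness ensures that these cuts are sparse.

\begin{thm}\label{thm:short}
(The Shortening Theorem) For every tame order there is a countable ordinal $\beta$ such that, in every PDT with that priority order, every extension is generated by a linearisation of type at most $\beta$.
\end{thm}
\begin{proof}
Let $\lhd$ be a linearisation with run $(d_\xi)_{\xi<\theta}$, which we call the old run. Take $\alpha$ and $(Q_n)$ from Lemma \ref{lem:split}, and put $Q:=\bigcup_nQ_n$. Let $N$ be the set of non-minimal elements of $Q$. For $h\in N$, let $n(h)$ be the greatest $n$ such that $Q_n$ contains nothing below $h$. Then $h$ is non-minimal in $Q_{n(h)+1}$. As the differences are antichains and the segments are flat,
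\begin{equation}\label{eq:finite}
h\in Q_{n(h)},\qquad\text{and}\qquad\set{h\in N\mid n(h)\le n}\text{ is finite for each }n.
\end{equation}

\textbf{Step 1: windows.} Let $h\in N$ be triggered in $E_\theta$. Let $r_h$ be the first $Q_{n(h)}$-quiet stage at which $h$ is triggered. Let $l_h$ be the last $Q_{n(h)}$-quiet stage before $r_h$, or $-1$ if there is no such stage. A last one exists if any does, because at their supremum $h$ is still untriggered, and the supremum is quiet by Lemma \ref{lem:quiet}(1). The \textit{window} of $h$ is the possibly empty interval $I_h:=\set{\xi\mid l_h<\xi<r_h}$. All defaults applied in it belong to $Q_{n(h)}$. We claim:
\begin{quote}
$(*)$\quad If $e=h$, or $e$ is applied at a stage of $I_h$, then $e$ is settled at $r_h$ and, provided $l_h\ge0$, untriggered at $l_h$.
\end{quote}
The default $h$ is untriggered at $l_h$ by the choice of $r_h$. It is triggered and inactive at $r_h$, hence settled. A default applied in $I_h$ is settled by stage $r_h$. At $l_h$ it is inactive and not yet settled, hence untriggered. This proves $(*)$. In particular, if $h$ is applied at all, it is applied in $I_h$.

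\textbf{Step 2: cuts.} The \textit{cuts} are the stage $0$, the $Q$-quiet stages, the successors of the $Q$-quiet stages below $\theta$, and all stages of the form $l_h$, $l_h+1$ or $r_h$. Let $J$ be a maximal interval with no $Q$-quiet stage. By Lemma \ref{lem:quiet}(1), it starts at $0$ or immediately after a $Q$-quiet stage. Let $\xi\in J$. By Lemma \ref{lem:quiet}(2), there is an $n$ such that $J\cap[0,\xi]$ has no $Q_n$-quiet stage. It can then contain $l_h$ or $r_h$ only if $n(h)<n$. By Equation \ref{eq:finite}, it contains only finitely many cuts.

So the cuts in $J$ have order type at most $\omega$, and no member of $J$ is a limit of cuts. Hence every limit of cuts is $Q$-quiet, and is itself a cut. The intervals $[\kappa,\kappa')$ between consecutive cuts, which we call \textit{pieces}, therefore partition $[0,\theta)$. By Lemma \ref{lem:quiet}(3), the pieces have order type at most $\omega\cdot(1+3^\alpha)$. Every window is a union of pieces. Each stage $l_h\geq0$, and each $Q$-quiet stage below $\theta$, is a piece by itself.

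\textbf{Step 3: the new process.} Consider a piece $[\kappa,\kappa')$, and enumerate the defaults applied in it in type at most $\omega$. Starting from $E_\kappa$, repeatedly apply the first active default of this enumeration. After at most $\omega$ steps we reach a set $E'\subseteq E_{\kappa'}$ in which none of them is active, since each has only finitely many predecessors.

We show by induction that $E_\xi\subseteq E'$ for $\kappa\le\xi\le\kappa'$. Limits are immediate. If $E_\xi\subseteq E'$ and $\xi<\kappa'$, then $d_\xi$ is triggered in $E'$, hence settled. Since $E_{\kappa'}$ is consistent and contains $Cons(d_\xi)$, this means that $Cons(d_\xi)\in E'$. Thus $E'=E_{\kappa'}$.

Concatenating the reordered pieces gives a new process with result $E_\theta$ and length at most $\delta:=\omega^2\cdot(1+3^\alpha)$.

\textbf{Step 4: the new linearisation.} Give each $d\in Q$ a \textit{grade} $\lambda(d)\le\omega$ as follows.
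\begin{itemize}
\item If $d=d_\xi$, let $\lambda(d)$ be the least $n(h)$ with $\xi\in I_h$, or $\omega$ if $\xi$ is in no window.
\item If the old run does not apply $d$, let $\lambda(d)$ be $n(d)$ if $d\in N$, and $\omega$ otherwise.
\end{itemize}
By Step 1 and Equation \ref{eq:finite}, $d\in Q_{\lambda(d)}$ whenever $\lambda(d)$ is finite, and $\lambda(h)\le n(h)$ for $h\in N$. If $h>c$ in $Q$, then $c\notin Q_{n(h)}$, and so $\lambda(h)\le n(h)<\lambda(c)$.

Define $\lhd'$ by listing $Q$ in order of increasing grade, followed by $D-Q$ in its old order. Within a grade, list first the defaults applied by the new process, in their new order of application, and then the others in type at most $\omega$. By the last inequality, and because $Q$ is an up-set, $\lhd'$ is a linearisation. Its type is at most
\[
\beta:=(\delta+\omega)\cdot(\omega+1)+\alpha,
\]
which is countable and depends only on the priority order.

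\textbf{Step 5: the new process is the run of $\lhd'$.} Suppose the new process applies $d$ to a set $E$ while working on the piece $[\kappa,\kappa')$. Then $E_\kappa\subseteq E\subseteq E_{\kappa'}$. Let $e\ne d$ be active in $E$. We must show $d\lhd'e$.

If $d\notin Q$, the piece is a single $Q$-quiet stage and $E=E_\kappa$. Then $e\notin Q$ and $d\lhd e$, so $d\lhd'e$. Now let $d\in Q$. The claim is clear if $e\notin Q$ or $\lambda(e)>\lambda(d)$. It also holds if $\lambda(e)=\lambda(d)$, because an active default has not yet been applied.

It remains to exclude $\lambda(e)<\lambda(d)$. In that case $\lambda(e)$ is finite, and $e$ is triggered in $E_\theta$. By the definition of grades, there is an $h$ with $n(h)=\lambda(e)$ such that $(*)$ applies to $h$ and $e$. The old run applies $d$ in $[\kappa,\kappa')$ and $\lambda(d)>n(h)$, so this piece is not contained in $I_h$. Three possibilities are left.
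\begin{itemize}
\item $\kappa'\le l_h$. Then $E\subseteq E_{l_h}$, so $e$ is untriggered in $E$.
\item The piece is the single stage $l_h$. Then $E=E_{l_h}$, so $e$ is untriggered in $E$.
\item $\kappa\ge r_h$. Then $E\supseteq E_{r_h}$, so $e$ is settled in $E$.
\end{itemize}
Each contradicts the activity of $e$. Hence $\lhd'$ generates $E_\theta$.
\end{proof}

\subsection{The Dichotomy Theorem}

\begin{lem}\label{lem:bounded}
If every extension of $T$ is generated by a linearisation of type at most $\beta$, then a framework with at most $|\beta|+\aleph_0$ arguments represents $T$ under the stable semantics.
\end{lem}
\begin{proof}
We build a circuit with an input ``$d$ has rank $\gamma$'' for each $d\in D$ and $\gamma<\beta$. It accepts iff the true inputs define an injective function $D\to\beta$ that gives higher defaults smaller ranks. By recursion on $\xi\le3^\beta$, define gates $[\phi,\xi]$ for sentences $\phi$ and $[d,\xi]$ for defaults $d$. Put
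\[
[\phi,\xi]:=\bigvee_{D'}\ \bigwedge_{d\in D'}\ \bigvee_{\eta<\xi}[d,\eta],
\]
where $D'$ ranges over the finite subsets of $D$ whose consequents, together with $W$, entail $\phi$. Let $[d,\xi]$ say that $d$ is active according to the gates $[\phi,\xi]$, and that no default of smaller rank is. On an accepted input, induction on $\xi$ shows that these gates compute the run of the chosen linearisation. That run ends by stage $3^\beta$, by Lemma \ref{lem:quiet}(3). Label $[\phi,3^\beta]$ with $\phi$. The circuit has at most $|\beta|+\aleph_0$ nodes, so Lemma \ref{lem:circuit} applies.
\end{proof}

\begin{thm}\label{thm:dichotomy}
(The Dichotomy Theorem) For a countable strict partial order with no infinite ascending chain, the following are equivalent.
\begin{enumerate}
\item No up-set has both infinitely many minimal and infinitely many non-minimal elements.
\item There is a countable ordinal $\beta$ such that linearisations of type at most $\beta$ generate all extensions of all PDTs with this priority order.
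\item Every PDT with this priority order is represented by a countable framework under the stable semantics.
\item Every PDT with this priority order is represented by a countable framework under some Dung semantics.
\end{enumerate}
\end{thm}
\begin{proof}
$(1\Rightarrow2)$ is Theorem \ref{thm:short}, $(2\Rightarrow3)$ is Lemma \ref{lem:bounded}, and $(3\Rightarrow4)$ is trivial. If (1) fails, then (4) fails by Lemmas \ref{lem:wild} and \ref{lem:analytic}.
\end{proof}

\subsection{Summary}

One forbidden configuration separates the priority orders that guarantee a countable argumentation semantics in Dung's sense from those that do not. The empty orders of \cite{Dung} and the finite orders of \cite{YMR} both avoid it. It is present as soon as one open default has priority over another and both have infinitely many instances.

\section{Representations for Arbitrary Priority Orders}\label{sec:all}

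For a wild order we must give up either countability or the Dung semantics. Giving up either one is enough.

\begin{cor}\label{cor:aleph}
Every PDT is represented under the stable semantics by a framework with at most $\aleph_1$ arguments. Some penguin theory with finitely many Horn facts needs that many.
\end{cor}
\begin{proof}
Apply Lemma \ref{lem:bounded} with $\beta=\omega_1$, and Theorem \ref{thm:nonrep}.
\end{proof}

The next construction discards a bad guess by letting its range grow without reaching a maximum. This device comes from the known infinite frameworks with no semi-stable extension \cite{CV}.

\begin{thm}\label{thm:semi}
(The Semi-Stable Representation Theorem) A family of deductively closed sets equals $\set{Out(S)\mid S\text{ semi-stable}}$ for some countable framework iff it is $\bSig$. In particular, every PDT is represented by a countable framework under the semi-stable semantics.
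\end{thm}
\begin{proof}
($\Rightarrow$) The sets that are not semi-stable form an analytic family, and $Out$ is Borel. Apply (D1).

($\Leftarrow$) Enumerate the sentences as $\phi_0,\phi_1,\dots$ and write the family as $\fam(U)$. The framework has the following arguments and defeats. In addition, every starred argument defeats itself.
\begin{itemize}
\item There are \textit{bits} $x_{n,i}$ and $y_{n,i}$, and $x_{n,1}$ is labelled $\phi_n$. The bits $x_{n,0},x_{n,1}$ are partners, as are $y_{n,0},y_{n,1}$. Each bit $v$ defeats its partner and an argument $v^*$.
\item For each $\nu=(\sigma,\tau,s)\in U$ there are arguments $a_\nu$ and $a_\nu^*$. The argument $a_\nu$ is defeated by $a_\nu^*$ and by the partner of each bit in $[\sigma,\tau]$. The argument $a^*_\nu$ is defeated by $a_{\nu'}$ for each child $\nu'$ of $\nu$ in $U$.
\item For each $k\in\nat$ there are arguments $f_k$ and $f_k^*$. The argument $f_k$ defeats $f_j$ for $j\ne k$, and $f_j^*$ for $j\le k$. It is defeated by $a^*_\rho$, where $\rho$ is the root of $U$.
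\end{itemize}
Let $S_{X,Y}$ be the admissible set of all bits $x_{n,X(n)}$ and $y_{n,Y(n)}$. An admissible set containing $a_\nu$, where $\nu=(\sigma,\tau,s)$, must include $[\sigma,\tau]$ and contain $a_{\nu'}$ for a child $\nu'$ of $\nu$. An admissible set containing $f_k$ must contain $a_{\nu'}$ for a child $\nu'$ of $\rho$.

If an admissible set contains neither of two partners, adding one keeps it admissible and enlarges its range. So every semi-stable extension includes some $S_{X,Y}$. Because of the arguments $v^*$, every admissible set whose range includes that of $S_{X,Y}$ includes $S_{X,Y}$ itself.

If $U(X,Y)$ has no infinite branch, then no admissible superset of $S_{X,Y}$ contains any $a_\nu$ or $f_k$. So $S_{X,Y}$ has no proper admissible superset, and it is semi-stable. Suppose instead that $U(X,Y)$ has an infinite branch, and let $S\supseteq S_{X,Y}$ be admissible. Add the arguments $a_\nu$ along the branch. If $S$ contains some $f_k$, replace it by $f_{k+1}$; otherwise add $f_0$. The new set is admissible and has a strictly larger range, so $S$ is not semi-stable.

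The semi-stable extensions are therefore the $S_{X,Y}$ for which $U(X,Y)$ has no infinite branch. Their conclusion sets are the members of $\fam(U)$. The last claim follows from Lemma \ref{lem:upper}.
\end{proof}

PDL uses all of this expressive power. The \textit{trace} of a family $\mathcal E$ of sets of sentences on a sequence $(o_n)$ of sentences is $\set{\set{n\mid o_n\in E}\mid E\in\mathcal E}$.

\begin{cor}\label{cor:express}
For nonempty $\fam\subseteq2^\nat$ the following are equivalent: $\fam$ is $\bSig$; it is a trace of $Ext(T)$ for some PDT $T$; it is a trace of $\set{Out(S)\mid S\text{ semi-stable}}$ for some countable framework.
\end{cor}
\begin{proof}
By Theorem \ref{thm:semi} and (D1), the second condition implies the third, and the third implies the first. Let $\fam$ be $\bSig$, take $T$ from Theorem \ref{thm:coding}, and fix $X_0\in\fam$. Let $o_n$ be $F(z)\wedge F(x_{n,1})$ if $X_0(n)=0$, and $\neg F(z)\vee F(x_{n,1})$ if $X_0(n)=1$. Then $E_X$ contributes $X$ to the trace, and every other extension contributes $X_0$.
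\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have studied PDL over countable languages, with well-ordered linearisations and transfinite runs. A countable representation under a Dung semantics is guaranteed exactly for the tame priority orders (Section \ref{sec:orders}). The textbook pair of prioritised open defaults is not tame, and with finitely many Horn facts it already exceeds DL (Section \ref{sec:penguin}). The semi-stable semantics represents every theory (Section \ref{sec:all}). Our positive results are encodings that use auxiliary arguments. They do not supply a preference on the ASPIC$^+$ arguments, and Theorem \ref{thm:pref} shows that under the stable semantics no such preference exists in general.

\subsection{Related Work}

The closest work is that of Young, Modgil and Rodrigues \cite{AAMAS,YMR}, from which we take the question and the emphasis on the order of application. None of our proofs depends on their theorems. Liao et al.\ \cite{Liao} relate greedy application to the weakest link principle for finite, totally ordered systems of norms. Pardo et al.\ \cite{Pardo} compare PDL with several attack relations over modular orders, and prove an impossibility theorem relative to Dung's axioms for attack relation assignments. Theorem \ref{thm:nonrep} assumes no axioms, and lets the arguments and defeats depend on the theory in any way.

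Rintanen \cite{Rintanen} showed that sceptical inference in finite propositional PDL is $\Pi^p_2$-complete, as it is in DL. Theorem \ref{thm:complexity} shows that this agreement ends at first order. Delgrande and Schaub \cite{DS} compile a different treatment of priorities into DL. Marek, Nerode and Remmel \cite{MNR} related stable models of predicate logic programs to paths through computable trees, and our use of trees follows that tradition. Milnikel \cite{Milnikel} obtained $\Sigma^1_2$-completeness for Lifschitz's version of predicate DL, in which extensions are defined through models over a fixed countable domain. Here the underlying logic is ordinary first order consequence, and the extra quantifier comes from the priority alone.

For computable frameworks, Andrews and San Mauro located acceptance under the admissible, complete and stable semantics within the first level of the analytical hierarchy; see \cite{AS} and the references there. Lemma \ref{lem:analytic} rests on the same count of quantifiers. Xu and Luo \cite{XL} study the grounded and preferred semantics of finitary frameworks, where uniqueness of the preferred extension reaches the second level.

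\subsection{Future Work}

Three questions remain. The first is to characterise the priority orders for which a preference on the ASPIC$^+$ arguments always suffices. The second is to find the least ordinal $\beta$ in Theorem \ref{thm:short} for a given tame order, since our proof obtains it from the boundedness theorem. The third is to identify restrictions on the facts, such as those of description logics, under which open defaults with a wild priority order still have a countable stable representation.

\end{document}
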